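# Closedness-type conditions for stable strong duality: a trichotomy for affinely invariant classes of convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

For evenly convex optimization problems, the closedness-type condition provided by c-conjugation is sufficient for stable strong duality, but not necessary. We ask whether another coupling function could do better, and for which classes of functions. We consider classes of convex functions with a continuous affine minorant, defined on all separated locally convex spaces and stable under suprema, affine substitutions, positive multiples and addition of affine functions. Exactly three of them have a conjugation scheme whose closedness-type condition characterizes stable strong duality for feasible problems: the lower semicontinuous functions, their restrictions to arbitrary convex sets, and all such convex functions. The same holds over normable spaces and over finite dimensional spaces. In particular, no scheme works for the class of evenly convex functions, and the condition given by c-conjugation is the weakest sufficient one that a scheme for this class can provide.

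**Keywords:** Evenly convex function, generalized convex conjugation, stable strong duality, hemispace, Hahn-Banach extension.

**Mathematics Subject Classification (2020):** 52A01, 26B25, 46A22, 49N15, 90C25.

## 1 Introduction

Let $X$ and $\Theta$ be separated locally convex spaces and let $\Phi:X\times\Theta\to\overline{\mathbb R}$ be a perturbation function. Every $x^*\in X^*$ determines a disturbed problem and its dual,

$$(GP_{x^*})\quad \operatorname*{Inf}_{x\in X}\ \Phi(x,0)+\langle x,x^*\rangle,\qquad\qquad (GD_{x^*})\quad \operatorname*{Sup}_{u^*\in\Theta^*}\ -\Phi^*(-x^*,u^*).$$

*Stable strong duality* means that, for all $x^*$, the two optimal values agree and the dual one is attained. When $\Phi$ is proper, convex and lower semicontinuous, and the primal problem is feasible, two facts organize the theory. Stable strong duality is equivalent to the weak\* closedness of the projection of $\operatorname{epi}\Phi^*$ onto $X^*\times\mathbb R$ ([2], [4]). Moreover, the usual interior point conditions ([18]) imply this closedness.

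Evenly convex (e-convex) functions ([16]), whose epigraphs are evenly convex sets in the sense of Fenchel ([10]), form a larger class. They have their own conjugation scheme, called c-conjugation ([14]), on which a duality theory was built in [5] and [7]. Fajardo and Vidal [8] proved that stable strong duality for a proper e-convex $\Phi$ follows from either of the conditions

**(C1)** $X$ and $\Theta$ are Fréchet spaces, and the cone generated by $\Pr_\Theta(\operatorname{dom}\Phi)$ is a closed linear subspace;

**(C2)** the projection of $\operatorname{epi}\Phi^c$ that forgets the variables in $\Theta^*$ is e′-convex.

They also observed that both classical facts are lost: (C1) does not imply (C2), and (C2) does not characterize stable strong duality.

Is this a defect of the coupling $c$, or of the class of e-convex functions? A class can be generated by many couplings, and each of them has its own version of (C2). So one may ask *which classes of convex functions have a coupling for which that version characterizes stable strong duality*. Later work on e-convex duality, such as [6] and [9], keeps $c$ fixed. Likewise, the duality theorems of abstract convexity in [3] and [12] start from a given family of elementary functions. To our knowledge, the question has not been considered. It is close in spirit to the characterization of the Legendre transform in [1], where the class of functions is given and the transform is the unknown.

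We answer it for all classes that satisfy the invariance properties of Definition 3.1. There are exactly three solutions, and the e-convex functions are not one of them. Suppose that a scheme for such a class represents a single function that is not lower semicontinuous, and that its condition is correct merely on lower semicontinuous problems. Then it must represent the indicator function of every convex set. If the function is finite at a point where lower semicontinuity fails, the scheme must represent every convex function with a continuous affine minorant. The existence of schemes for the three classes rests on classical separation by hemispaces. The main contribution is that there are no other classes.

Section 2 fixes the notation. Section 3 states the main theorem, relates closedness-type conditions to an extension property, and shows that (C2) is optimal for e-convex functions. Section 4 constructs the three schemes, and Section 5 excludes all other classes. In Section 6 we show that Fenchel problems alone, or Lagrange problems alone, already force the trichotomy.

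## 2 Preliminaries

A *space* is a real separated locally convex space, and affine maps and functions are understood to be continuous. We write $\delta_C$ for the indicator function of $C$ and $\operatorname{cl}f$ for the lower semicontinuous (lsc) hull of $f$. We put $t^+:=\max\{t,0\}$ and $(+\infty)\cdot0:=0$. The vector space of finitely supported real families indexed by a set $I$ is denoted by $\mathbb R^{(I)}$.

A *hemispace* is a convex set with convex complement, the empty set and the whole space included. By the Kakutani-Stone theorem (see [11]), if $A$ and $B$ are disjoint convex subsets of a real vector space, then some hemispace contains $A$ and misses $B$.

We shall use three families of functions:

- $\Gamma_3(X)$ consists of the convex functions $f:X\to\mathbb R\cup\{+\infty\}$ that have an affine minorant, including the constant $+\infty$;
- $\Gamma_1(X)$ consists of the lsc members of $\Gamma_3(X)$;
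- $\Gamma_2(X):=\{g+\delta_C\mid g\in\Gamma_1(X),\ C\subset X\text{ convex}\}$.

A function $f\in\Gamma_3(X)$ belongs to $\Gamma_2(X)$ if and only if $f=\operatorname{cl}f$ on $\operatorname{dom}f$.

Following Moreau [15], a *coupling* is any function $k:X\times W\to\overline{\mathbb R}$, where $W$ is a set. The functions $k(\cdot,w)-\beta$, with $w\in W$ and $\beta\in\mathbb R$, are called *$k$-elementary*. The *$k$-conjugate* of $f:X\to\overline{\mathbb R}$ is $f^k(w):=\sup_x\{k(x,w)-f(x)\}$, where undetermined differences are read as $-\infty$. Thus

$$(w,\beta)\in\operatorname{epi}f^k\iff k(\cdot,w)-\beta\le f. \tag{1}$$

A subset of $W\times\mathbb R$ is *$k'$-convex* if it equals $\operatorname{epi}g^k$ for some $g:X\to\overline{\mathbb R}$.

For $W=X^*\times X^*\times\mathbb R$ and

$$c(x,(x^*,y^*,\alpha)):=\begin{cases}\langle x,x^*\rangle&\text{if }\langle x,y^*\rangle<\alpha,\\+\infty&\text{otherwise,}\end{cases}$$

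the $c'$-convex sets are the e′-convex sets of [7] and [8]. By [14], the suprema of non-empty families of $c$-elementary functions are the proper e-convex functions and the constant $+\infty$. We denote this family by $\Gamma_e(X)$. One has $\Gamma_1\subset\Gamma_e\subset\Gamma_2\subset\Gamma_3$, and all the inclusions are strict on $\mathbb R^2$.

For $\Phi\in\Gamma_3(X\times\Theta)$ we always write $F:=\Phi(\cdot,0)$, and we call $\Phi$ *feasible* if $F\not\equiv+\infty$. The dual problem in [8] is written with $\Phi^c$, but it has the same optimal value as $(GD_{x^*})$ and is solvable at the same time. Indeed, $\Phi^c((x^*,u^*),(y^*,v^*),\alpha)$ equals either $\Phi^*(x^*,u^*)$ or $+\infty$, and it equals the former when $(y^*,v^*)=0$ and $\alpha>0$. For feasible $\Phi$, stable strong duality says that $F^*(x^*)=\min_{u^*}\Phi^*(x^*,u^*)$ for all $x^*$. Equivalently:

**(SSD)** for every affine $a\le F$ there is $u^*\in\Theta^*$ such that $a(x)+\langle u,u^*\rangle\le\Phi(x,u)$ for all $(x,u)$.

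For $\Phi\in\Gamma_1(X\times\Theta)$, condition (C1) implies feasibility and (SSD); see [18, Theorem 2.7.1] or [8, Section 3]. We also need the following standard criterion.

**Lemma 2.1** *Let $\Phi\in\Gamma_3(X\times\Theta)$. Suppose that there is a continuous map $\sigma:\Theta\to X$ such that $u\mapsto\Phi(\sigma(u),u)$ is bounded above near $0$. Then $0\in\operatorname{int}\Pr_\Theta(\operatorname{dom}\Phi)$ and (SSD) holds.*

**Proof.** The first assertion is clear. If $a\le F$ is affine, the convex function $m(u):=\inf_x\{\Phi(x,u)-a(x)\}$ is bounded above near $0$, and $m(0)\ge0$. Hence it has a subgradient $u^*$ at $0$, and $\Phi(x,u)-a(x)\ge m(0)+\langle u,u^*\rangle\geq\langle u,u^*\rangle$. ■

## 3 Conjugation schemes and stable strong duality

From now on, $\mathcal U$ is one of three collections: all spaces, all normable spaces, or all finite dimensional spaces.

**Definition 3.1** *An admissible class on $\mathcal U$ assigns to each $X\in\mathcal U$ a set $\Gamma(X)\subset\Gamma_3(X)$, in such a way that:*

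**(A1)** *$0\in\Gamma(X)$, and $\lambda f+a\in\Gamma(X)$ whenever $f\in\Gamma(X)$, $\lambda>0$ and $a$ is affine;*

**(A2)** *$f\circ T\in\Gamma(Y)$ whenever $f\in\Gamma(X)$, $Y\in\mathcal U$ and $T:Y\to X$ is affine;*

**(A3)** *the supremum of a non-empty subset of $\Gamma(X)$ belongs to $\Gamma(X)$.*

The classes $\Gamma_1$, $\Gamma_e$, $\Gamma_2$ and $\Gamma_3$ are admissible. Each member of $\Gamma_1$ is the supremum of its affine minorants. Therefore every admissible class contains $\Gamma_1$ and is stable under addition of members of $\Gamma_1$.

**Definition 3.2** *A conjugation scheme $k$ for $\Gamma$ consists of a coupling $k:X\times W_X\to\overline{\mathbb R}$ for each $X\in\mathcal U$, and a map $\pi:W_{X\times\Theta}\to W_X$ for each pair $X,\Theta\in\mathcal U$, such that:*

**(S1)** *a function on $X$ with an affine minorant belongs to $\Gamma(X)$ if and only if it is a supremum of $k$-elementary functions;*

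**(S2)** *$k((x,0),w)=k(x,\pi(w))$ for all $x\in X$ and $w\in W_{X\times\Theta}$.*

No linear structure, continuity or invariance is required of the couplings. Axiom (S2) provides the projection that is needed to state, for $\Phi\in\Gamma(X\times\Theta)$, the closedness-type condition

**(C2)$_k$** $\ \Pr(\operatorname{epi}\Phi^k):=\{(\pi(w),\beta)\mid(w,\beta)\in\operatorname{epi}\Phi^k\}$ is $k'$-convex.

Fenchel conjugation is a scheme for $\Gamma_1$, and it gives the classical closedness condition. The coupling $c$ gives a scheme for $\Gamma_e$, and (C2)$_c$ is (C2).

**Definition 3.3** *A scheme $k$ for $\Gamma$ is exact if (C2)$_k$ is equivalent to (SSD) for every feasible $\Phi\in\Gamma(X\times\Theta)$ and all $X,\Theta\in\mathcal U$.*

Our main result is the following.

**Theorem 3.1** *For an admissible class $\Gamma$ on $\mathcal U$, the following statements are equivalent:*

*(a) $\Gamma$ has an exact conjugation scheme.*

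*(b) $\Gamma$ has a scheme $k$ such that (SSD) implies (C2)$_k$ for every feasible $\Phi\in\Gamma_1$.*

*(c) $\Gamma$ is one of the classes $\Gamma_1$, $\Gamma_2$, $\Gamma_3$.*

*If $\mathcal U$ is the collection of finite dimensional spaces, they are also equivalent to:*

*(d) $\Gamma$ has a scheme $k$ such that (C1) implies (C2)$_k$ for every $\Phi\in\Gamma_1$.*

The proof is completed in Section 5. We first remove the coupling from the problem. For $k=c$, the next lemma comes from [5, Lemma 5.3].

**Lemma 3.1** *Let $k$ be a scheme for $\Gamma$ and $\Phi\in\Gamma(X\times\Theta)$. Then (C2)$_k$ holds if and only if $\Pr(\operatorname{epi}\Phi^k)=\operatorname{epi}F^k$.*

**Proof.** The equality clearly implies (C2)$_k$, and the inclusion $\subset$ always holds by (1) and (S2). Suppose that $\Pr(\operatorname{epi}\Phi^k)=\operatorname{epi}g^k$. Then each $k$-elementary minorant of $\Phi$ restricts to a minorant of $g$. By (S1), $F\le g$, and so $\operatorname{epi}F^k\subset\operatorname{epi}g^k=\Pr(\operatorname{epi}\Phi^k)$. ■

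**Definition 3.4** *A function $\Phi\in\Gamma(X\times\Theta)$ has the extension property in $\Gamma$ if, for every $h\in\Gamma(X)$ with $h\le F$, there exists $H\in\Gamma(X\times\Theta)$ with $H\le\Phi$ and $H(\cdot,0)=h$.*

We call such an $H$ an *extension of $h$ below $\Phi$*. If $h$ and $\Phi$ are non-negative, we can take $H\ge0$, by replacing $H$ with $\max\{H,0\}$. We shall always do so.

**Proposition 3.1** *Let $k$ be a scheme for $\Gamma$. If a feasible $\Phi\in\Gamma(X\times\Theta)$ satisfies (SSD) and (C2)$_k$, then it has the extension property in $\Gamma$.*

**Proof.** Let $h\in\Gamma(X)$ with $h\le F$, and write $h=\sup_ih_i$, where each $h_i$ is $k$-elementary. By Lemma 3.1, $h_i=H_i(\cdot,0)$ for some $k$-elementary $H_i\le\Phi$. By (SSD), an affine minorant of $h$ extends to an affine function $A\le\Phi$. Since $A\in\Gamma(X\times\Theta)$, the function $H:=\max\{A,\sup_iH_i\}$ is a supremum of $k$-elementary functions. It has an affine minorant, so it belongs to $\Gamma(X\times\Theta)$. Clearly $H\le\Phi$ and $H(\cdot,0)=h$. ■

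For e-convex functions, this gives a description of (C2) that does not mention any coupling.

**Proposition 3.2** *A feasible $\Phi\in\Gamma_e(X\times\Theta)$ satisfies (C2) if and only if it satisfies (SSD) and has the extension property in $\Gamma_e$. Consequently, if $k$ is any scheme for $\Gamma_e$ in which (C2)$_k$ implies (SSD) for feasible $\Phi$, then (C2)$_k$ implies (C2) for feasible $\Phi$.*

**Proof.** Condition (C2) implies (SSD) by [8, Proposition 3.1], and then Proposition 3.1 above gives the extension property.

Conversely, let $(x^*,y^*,\alpha,\beta)\in\operatorname{epi}F^c$. Put $a:=\langle\cdot,x^*\rangle-\beta$ and $S:=\{x\mid\langle x,y^*\rangle<\alpha\}$, so that $a+\delta_S\le F$. By (SSD), $a$ extends to an affine minorant of $\Phi$. In view of Lemma 3.1, it remains to find $v^*\in\Theta^*$ such that

$$\langle x,y^*\rangle+\langle u,v^*\rangle<\alpha\quad\text{for all }(x,u)\in\operatorname{dom}\Phi. \tag{2}$$

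If $y^*=0$, feasibility gives $\alpha>0$, and we take $v^*=0$.

Otherwise, choose $x_1$ with $\langle x_1,y^*\rangle=\alpha$, and let $H\in\Gamma_e$ be an extension of $a+\delta_S$ below $\Phi$. As $H(x_1,0)=+\infty$, there is a $c$-elementary function $e\le H$ with $e(x_1,0)>a(x_1)$. We have $e(\cdot,0)\le a$ on $S$, and $x_1\in\operatorname{cl}S$, so necessarily $(x_1,0)\notin\operatorname{dom}e$. Write

$$\operatorname{dom}e=\{(x,u)\mid\langle x,z^*\rangle+\langle u,w^*\rangle<\alpha'\}.$$

This set contains $S\times\{0\}$ but not $(x_1,0)$. Hence $(z^*,\alpha')=\mu(y^*,\alpha)$ for some $\mu>0$. It also contains $\operatorname{dom}\Phi$, so $v^*:=w^*/\mu$ satisfies (2).

The last assertion follows from the first one and Proposition 3.1. ■

**Example 3.1** Let $X=\mathbb R^2$, $\Theta=\mathbb R$ and $\Phi=\delta_D$, where

$$D:=\{(s,w,u)\mid s\ge0,\ w\ge0,\ 1+u\le\sqrt{sw}\}.$$

This function is lsc and convex, and it satisfies (C1), hence (SSD). The inequality $s>0$ holds on $\operatorname{dom}F$. However, no inequality $s+\mu u>0$ holds on $D$. Indeed, $D$ contains points with $s=1$ and arbitrary $u$, which forces $\mu=0$, and it also contains $(0,0,-1)$. So (2) has no solution and (C2) fails. By Propositions 3.1 and 3.2, (C2)$_k$ fails for this $\Phi$ in *every* scheme for $\Gamma_e$.

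## 4 Three exact schemes

We call $e:X\to\overline{\mathbb R}$ *extended affine* if both $\{(x,r)\mid e(x)<r\}$ and $\{(x,r)\mid e(x)>r\}$ are convex. No continuity is required. In finite dimensions, hemispaces have a lexicographic description ([13]), and Waggoner [17, Proposition 3.7] represents convex functions as suprema of functions of this kind.

Let $E_3(X)$ be the set of all extended affine functions on $X$. Let $E_2(X)$ consist of those equal to $-\infty$ on a hemispace and to $+\infty$ outside it, and let $E_1(X)$ contain only the constant $-\infty$. For $i=1,2,3$, we take $W_X:=X^*\times E_i(X)$ and

$$k_i(x,(x^*,e)):=\max\{\langle x,x^*\rangle,e(x)\},\qquad \pi((x^*,u^*),e):=(x^*,e(\cdot,0)).$$

Then $k_1$ is the Fenchel coupling, and $k_2$ is the coupling $c$ with hemispaces in place of open half-spaces.

**Lemma 4.1** *Let $\Phi\in\Gamma_3(X\times\Theta)$ and $e\in E_i(X)$ with $e\le F$. Then there is $\tilde e\in E_i(X\times\Theta)$ such that $\tilde e\le\Phi$ and $\tilde e(\cdot,0)=e$.*

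**Proof.** The case $i=1$ is trivial.

For $i=2$, the hemispace $S:=\{e=-\infty\}$ contains $\operatorname{dom}F$. Hence the convex hull of $\operatorname{dom}\Phi\cup(S\times\{0\})$ meets $X\times\{0\}$ exactly in $S\times\{0\}$. A hemispace that contains this convex hull and misses $(X\setminus S)\times\{0\}$ defines $\tilde e$.

For $i=3$, the same argument shows that the convex sets

$$A:=\operatorname{conv}\big(\operatorname{epi}\Phi\cup\{(x,0,r)\mid e(x)<r\}\big),\qquad B:=\{(x,0,r)\mid e(x)>r\}$$

are disjoint, because $\operatorname{epi}e$ is convex and contains $\operatorname{epi}F$. Take a hemispace $K\supset A$ that misses $B$, and put $\tilde e(z):=\inf\{r\mid(z,r)\in K\}$. Then $\tilde e\le\Phi$ and $\tilde e(\cdot,0)=e$. Let $d:=(0,0,1)$, let $K'$ be the complement of $K$, and let $N:=\bigcap_{s\ge0}(K'+sd)$. The sets

$$\{(z,r)\mid\tilde e(z)<r\}=K+\{sd\mid s>0\},\qquad\{(z,r)\mid\tilde e(z)>r\}=N-\{sd\mid s>0\}$$

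are convex, so $\tilde e$ is extended affine. ■

**Proposition 4.1** *For $i=1,2,3$, $k_i$ is an exact conjugation scheme for $\Gamma_i$.*

**Proof.** Axiom (S2) is clear. The $k_i$-elementary functions are the functions $\max\{a,e\}$ with $a$ affine and $e\in E_i(X)$, and they belong to $\Gamma_i(X)$.

To complete (S1), we check that each $f\in\Gamma_i(X)$ is a supremum of such functions. This is classical for $i=1$. For $i=2$, it follows because every convex set is an intersection of hemispaces. For $i=3$, let $r<f(x_0)$ be real. Apply Lemma 4.1, with the zero space as first factor, to the function $f(x_0+\cdot)$ and the constant $r$. It yields $e\in E_3(X)$ with $e\le f$ and $e(x_0)=r$. It remains to take the maximum of $e$ and an affine minorant of $f$.

Now let $\Phi\in\Gamma_i(X\times\Theta)$ be feasible. A point $((x^*,e),\beta)$ lies in $\operatorname{epi}F^{k_i}$ if and only if

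$$F^*(x^*)\le\beta\quad\text{and}\quad e-\beta\le F.$$

By Lemma 4.1, it lies in $\Pr(\operatorname{epi}\Phi^{k_i})$ if and only if

$$\Phi^*(x^*,u^*)\le\beta\ \text{ for some }u^*\in\Theta^*\quad\text{and}\quad e-\beta\le F.$$

Since $e\equiv-\infty$ is allowed, the two sets coincide exactly when (SSD) holds. Lemma 3.1 finishes the proof. ■

## 5 The trichotomy

We call $\Phi\in\Gamma_1(X\times\Theta)$ *regular* if it is feasible and satisfies (SSD). When $\mathcal U$ is the collection of finite dimensional spaces, we require (C1) as well. With either meaning, an lsc function that satisfies the hypothesis of Lemma 2.1 is regular.

**Theorem 5.1** *Let $\Gamma$ be an admissible class on $\mathcal U$ such that every regular $\Phi$ has the extension property in $\Gamma$. Then $\Gamma$ is $\Gamma_1$, $\Gamma_2$ or $\Gamma_3$.*

We assume the hypotheses of this theorem until its proof is complete. The idea is to turn any failure of lower semicontinuity, by successive extensions, into one of the following model functions. For $\gamma\in[0,+\infty]$, let

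$$j_\gamma(s):=\begin{cases}0&\text{if }s>0,\\ \gamma&\text{if }s=0,\\+\infty&\text{if }s<0,\end{cases}\qquad\qquad J_\gamma(s,t):=j_{\gamma t^+}(s).$$

We then show that the functions $J_\gamma$ generate everything else.

Given a linear map $T:\mathbb R^{(I)}\to X$, we denote by $V_T$ the vector space $\mathbb R^{(I)}$ with the topology of the norms $\|v\|_1+p(Tv)$, where $p$ ranges over the continuous seminorms on $X$. The map $T$ is continuous on $V_T$, and $V_T$ is normable whenever $X$ is.

**Lemma 5.1** *Let $f\in\Gamma(X)$ and $(\operatorname{cl}f)(x_0)<f(x_0)$. Then there is a non-negative $g\in\Gamma(\mathbb R)$ that vanishes on $]0,1]$ and satisfies $g(0)>0$. If $f(x_0)$ is finite, $g(0)$ can be taken finite.*

**Proof.** Choose a real $r$ strictly between the two values, and replace $f$ by $\max\{f(x_0+\cdot)-r,0\}$. Now $f\ge0$, $f(0)>0$, and the convex set $C:=\{f=0\}$ has $0$ in its closure.

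If some $z\in C$ satisfies $tz\in C$ for all $t\in\,]0,1]$, we take $g(t):=f(tz)$. In finite dimensions, any $z$ in the relative interior of $C$ will do. We may therefore assume that there is no such $z$, and in particular that $\mathcal U$ is not the finite dimensional collection. By convexity, there is then $z\in C$ with $z/2\notin C$, and

$$0<f(z/2)\le f(0)/2. \tag{3}$$

Let $I$ be the disjoint union of $\mathbb N=\{1,2,\dots\}$ and $C\times\mathbb N$, and denote the basis vectors of $\mathbb R^{(I)}$ by $b_n$ and $b_{y,n}$. Define $Tb_n:=0$ and $Tb_{y,n}:=ny$. In $V_T\in\mathcal U$, consider

$$K:=\operatorname{conv}\Big\{b_n+\tfrac1nb_{y,n}\ \Big|\ y\in C,\ n\in\mathbb N\Big\}=\Big\{v\ge0\ \Big|\ \sum_nv_n=1,\ \ v_n=n\sum_{y}v_{y,n}\text{ for all }n\Big\}.$$

The second description shows that $K$ is closed, and the first one shows that $T(K)=C$. Let $D\subset V_T\times\mathbb R$ be the closed convex hull of $K\times\{0\}$ and the points $(b_n,1/n)$, $n\in\mathbb N$.

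We claim that, if $a$ is affine on $V_T$ and $a\le0$ on $K$, there is $M\geq 0$ such that

$$a(v)-Mu\le0\quad\text{for all }(v,u)\in D. \tag{4}$$

Indeed, the linear part $\ell$ of $a$ satisfies $|\ell(v)|\le M(\|v\|_1+p(Tv))$ for some $M$ and $p$. Hence, for all $y\in C$,

$$a(b_n)=a\big(b_n+\tfrac1nb_{y,n}\big)-\tfrac1n\ell(b_{y,n})\le\tfrac Mn+Mp(y).$$

Since $0\in\operatorname{cl}C$, we obtain $a(b_n)\le M/n$, and (4) follows.

By (4) and the Hahn-Banach theorem, $(v,0)\in D$ if and only if $v\in K$. Thus $\Phi:=\delta_D$ has $F=\delta_K$, and (4) says that $\Phi$ is regular. The function $h:=f\circ T\in\Gamma(V_T)$ vanishes on $K$. Let $H\ge0$ be an extension of $h$ below $\Phi$, and choose $v\in K$ with $Tv=z$. For all $n$,

$$H(b_n,1/n)=0,\qquad H(v-b_n,0)=f(z)=0.$$

So $H$ vanishes at the midpoint $(v/2,1/(2n))$. The function $g(t):=H(v/2,t/2)$ therefore vanishes at every $t=1/n$, hence on $]0,1]$. Finally, $g(0)=f(z/2)$, and (3) concludes the proof. ■

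**Lemma 5.2** *If $g$ is as in Lemma 5.1 and $\gamma:=g(0)$, then $j_\gamma\in\Gamma(\mathbb R)$.*

**Proof.** Let $D:=\{(x,u)\in\mathbb R^2\mid|2x-1|\le u+\frac12\}$ and $\Phi:=\delta_D$. This function is regular, by Lemma 2.1 with $\sigma\equiv\frac12$. Moreover $F=\delta_{[1/4,3/4]}\ge g$. Let $H\ge0$ be an extension of $g$ below $\Phi$. For $s>0$ and large $n$, we have $(-1,ns)\in D$ and

$$(0,s)=\tfrac1n(-1,ns)+\tfrac{n-1}n\big(\tfrac1{n-1},0\big).$$

Hence $H(0,s)=0$. As $H(0,0)=\gamma$, we get $j_\gamma=\max\{H(0,\cdot),\delta_{[0,+\infty[}\}\in\Gamma(\mathbb R)$. ■

**Lemma 5.3** *If $\gamma\in\,]0,+\infty]$ and $j_\gamma\in\Gamma(\mathbb R)$, then $J_\gamma\in\Gamma(\mathbb R^2)$.*

**Proof.** On $\mathbb R^2\times\mathbb R$, consider the lsc convex function

$$\Phi((s,w),u):=\begin{cases}\gamma\,(1+u-\sqrt{sw})^+&\text{if }s\ge0,\ w\ge0,\\+\infty&\text{otherwise.}\end{cases}$$

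For $\gamma=+\infty$, this is the function of Example 3.1. It is regular, by Lemma 2.1 with $\sigma\equiv(2,2)$. The function $h(s,w):=j_\gamma(s)$ minorizes $F$. Let $H\ge0$ be an extension of $h$ below $\Phi$.

If $s>0$, then $((s,0),u)$ is the midpoint of $((s,w),2u)$ and $((s,-w),0)$. For large $w$, $\Phi$ vanishes at the first point, and $H$ equals $j_\gamma(s)=0$ at the second. Hence $H((s,0),u)=0$. Now put

$$G(s,t):=\max\{H((s,0),t-1),\ \delta_{[0,+\infty[}(s)\}.$$

Then $G\in\Gamma(\mathbb R^2)$ agrees with $J_\gamma$ for $s\ne0$. Furthermore,

$$0\le G(0,t)\le\Phi((0,0),t-1)=\gamma t^+\quad\text{and}\quad G(0,1)=\gamma.$$

It follows that $J_\gamma(s,t)=\sup_{\lambda>0}\lambda^{-1}G(s,\lambda t)$, which belongs to $\Gamma(\mathbb R^2)$. ■

The next lemma does not involve $\Gamma$. Its infinite dimensional case is the familiar representation of a convex set as the image of a simplex.

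**Lemma 5.4** *Let $X\in\mathcal U$, let $C\subset X$ be non-empty and convex, and let $x_0\notin C$. Then there are $V\in\mathcal U$ and a closed convex set $K\subset X\times V$ such that $\Pr_X(K)$ contains $C$ but not $x_0$.*

**Proof.** Suppose first that $\mathcal U$ is not the finite dimensional collection. Define $T:\mathbb R^{(C)}\to X$ by $Tv:=\sum_yv_y\,y$. Take $V:=V_T$ and $K:=\{(Tv,v)\mid v\ge0,\ \sum_yv_y=1\}$. This set is closed and convex, and it projects onto $C$.

In the finite dimensional case we use induction on $\dim X$, the statement being vacuous for $\dim X=0$. By translation and separation, we may assume that $x_0=0$, $X=\mathbb R\times Y$ and $C\subset\{(s,y)\mid s\ge0\}$. Let $C_0:=\{y\mid(0,y)\in C\}$, so that $0\notin C_0$. If $C_0$ is empty, take $K:=\{((s,y),w)\mid s,w\ge0,\ sw\ge1\}$. Otherwise, let $K_0\subset Y\times V_0$ be the set given by the induction hypothesis for $C_0$ and $0$, and take

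$$K:=\big\{((s,y),(w,y',v))\ \big|\ s,w\ge0,\ \ (y',v)\in K_0,\ \ \|y-y'\|\le\sqrt{sw}\big\}.$$

Its projection is the union of $\{(s,y)\mid s>0\}$ and $\{0\}\times\Pr_Y(K_0)$, which contains $C$ but not $0$. ■

**Lemma 5.5** *Let $\gamma\in\,]0,+\infty]$ be such that $J_\gamma\in\Gamma(\mathbb R^2)$. Let $X,V\in\mathcal U$, and let $\Psi\in\Gamma_1(X\times V)$ be non-negative and not identically $+\infty$. If $\Psi(x_0,v)\ge\gamma$ for all $v\in V$, then there is $q\in\Gamma(X)$ such that $q(x_0)=\gamma$ and $q(x)\le\Psi(x,v)$ for all $(x,v)$.*

**Proof.** We may assume that $x_0=0$. Let $P$ be a family of seminorms that defines the topology of $X$, consisting of a single norm if $X$ is normable. We build a problem with perturbation variable $x\in X$ and primal variable

$$\xi=(s,t,w,y,v)\in\mathbb R\times\mathbb R\times\mathbb R^P\times X\times V.$$

This product belongs to $\mathcal U$. Define

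$$\Phi(\xi,x):=\begin{cases}\Psi(y,v)&\text{if }t=1,\ s\ge0,\ w\ge0\text{ and }p(x-y)\le\sqrt{sw_p}\text{ for all }p\in P,\\+\infty&\text{otherwise.}\end{cases}$$

The function $\Phi$ is non-negative, convex and lsc. Fix $(y_0,v_0)\in\operatorname{dom}\Psi$. The map

$$\sigma(x):=\big(1,1,(p(x-y_0)^2)_{p\in P},y_0,v_0\big)$$

is continuous, and $\Phi(\sigma(x),x)=\Psi(y_0,v_0)$ for all $x$. So $\Phi$ is regular, by Lemma 2.1.

The function $h(\xi):=J_\gamma(s,t)$ belongs to $\Gamma$ and minorizes $\Phi(\cdot,0)$. To see this, let $\Phi(\xi,0)<+\infty$. If $s>0$, then $h(\xi)=0$. If $s=0$, then $y=0$ and $t=1$, so $\Phi(\xi,0)=\Psi(0,v)\ge\gamma=h(\xi)$.

Let $H$ be an extension of $h$ below $\Phi$, and put

$$q(x):=2H\big((0,\tfrac12,0,0,0),\tfrac x2\big).$$

Then $q\in\Gamma(X)$ and $q(0)=2J_\gamma(0,\frac12)=\gamma$. By convexity, for every $v\in V$,

$$q(x)\le H\big((0,1,0,x,v),x\big)+H\big((0,0,0,-x,-v),0\big)\le\Psi(x,v)+J_\gamma(0,0)=\Psi(x,v).\ ■$$

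**Proof of Theorem 5.1.** Suppose that $\Gamma\ne\Gamma_1$. Then some member of $\Gamma$ is not lsc. By Lemmas 5.1 and 5.2, $j_\gamma\in\Gamma(\mathbb R)$ for some $\gamma>0$. Hence $j_{+\infty}=\sup_nnj_\gamma\in\Gamma(\mathbb R)$, and Lemma 5.3 gives $J_{+\infty}\in\Gamma(\mathbb R^2)$.

Let $C\subset X$ be non-empty and convex, and let $x_0\notin C$. Take $K$ from Lemma 5.4, and apply Lemma 5.5 with $\Psi=\delta_K$ and $\gamma=+\infty$. We obtain $q\in\Gamma(X)$ with $q\le\delta_C$ and $q(x_0)=+\infty$. Thus $\delta_C$ is the supremum of $0$ and of these functions $q$, so it belongs to $\Gamma(X)$. Adding members of $\Gamma_1$, we conclude that $\Gamma\supset\Gamma_2$.

Suppose, in addition, that $\Gamma\ne\Gamma_2$. Then some member of $\Gamma$ is finite and larger than its lsc hull at some point. By Lemmas 5.1 and 5.2, $j_\gamma\in\Gamma(\mathbb R)$ for some finite $\gamma>0$, hence for all of them by (A1). By Lemma 5.3, $J_\gamma\in\Gamma(\mathbb R^2)$ for all $\gamma>0$.

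Let $f:X\to[0,+\infty]$ be convex, and let $0<\gamma<f(x_0)<+\infty$. Lemma 5.4 gives a closed convex set $K\subset(X\times\mathbb R)\times V$ whose projection contains $\operatorname{epi}f$ but not $(x_0,\gamma)$. This projection is convex and contains $(x_0,f(x_0))$, so it contains no point $(x_0,r)$ with $r\le\gamma$. Therefore

$$\Psi(x,(r,v)):=r^++\delta_K((x,r),v)$$

satisfies $\Psi(x_0,\cdot)\ge\gamma$, and $\inf\Psi(x,\cdot)\le f(x)$ for all $x$. Lemma 5.5 yields $q\in\Gamma(X)$ with $q\le f$ and $q(x_0)=\gamma$. Now $f$ is the supremum of $\delta_{\operatorname{dom}f}$ and of the functions $q$ obtained for all such $x_0$ and $\gamma$. Hence $\Gamma$ contains every non-negative convex function, and (A1) gives $\Gamma=\Gamma_3$. ■

**Proof of Theorem 3.1.** Proposition 4.1 shows that (c) implies (a), and (a) trivially implies (b). In the finite dimensional case (b) implies (d), because (C1) implies feasibility and (SSD). Under (b), or under (d) in the finite dimensional case, every regular $\Phi$ satisfies both (SSD) and (C2)$_k$. It therefore has the extension property by Proposition 3.1, and Theorem 5.1 gives (c). ■

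The first corollary identifies the smallest enlargement of c-conjugation that restores the equivalence for e-convex problems.

**Corollary 5.1** *For feasible $\Phi\in\Gamma_e$, the condition (C2)$_{k_2}$ characterizes stable strong duality. If an admissible class $\Gamma\supset\Gamma_e$ has a scheme whose condition does the same for all feasible $\Phi\in\Gamma_e$, then $\Gamma\supset\Gamma_2$.*

**Proof.** The first assertion follows from Proposition 4.1, since $\Gamma_e\subset\Gamma_2$. In the second one, $\Gamma\ne\Gamma_1$ and statement (b) of Theorem 3.1 holds. ■

The second corollary says that, once infinite dimensional spaces are present, the two classical facts together characterize lower semicontinuity.

**Corollary 5.2** *Let $\mathcal U$ be the collection of all spaces, or of all normable spaces. Then $\Gamma_1$ is the only admissible class with an exact scheme $k$ in which (C1) implies (C2)$_k$ for all members of the class.*

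**Proof.** The scheme $k_1$ has both properties. By Theorem 3.1, it is enough to find $\Phi\in\Gamma_2$ that satisfies (C1) but not (SSD). Let $\varphi$ be a discontinuous linear functional on a Banach space $\Theta$, and let $\Phi$ be the indicator function of $\{(x,u)\in\mathbb R\times\Theta\mid x=\varphi(u)\}$. Condition (C1) holds, and $a(x):=x$ minorizes $F=\delta_{\{0\}}$. An inequality $x+\langle u,u^*\rangle\le\Phi(x,u)$ would give $\varphi=-u^*$, which is impossible. ■

**Remark 5.1** The spaces $V_T$ need not be complete, so we do not claim the trichotomy for classes defined only on Banach or Fréchet spaces. The finite dimensional case of Theorem 3.1 still applies to the finite dimensional members of such a class, and Example 3.1 still excludes $\Gamma_e$.

## 6 Fenchel and Lagrange Duality Problems

One might hope to find more classes by asking for a characterization only in the two particular cases studied in [8]. This is not so, even for linear constraints. Let $\mathcal U$ be the collection of all spaces, and let $f\in\Gamma_1(Z)$.

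For a closed linear subspace $A\subset Z$, the Fenchel dual of the problem of minimizing $f$ on $A$ comes from the perturbation function

$$\Psi(z,z'):=f(z+z')+\delta_A(z),\qquad z'\in Z. \tag{5}$$

For a family $(g_t)_{t\in T}$ in $Z^*$, the Lagrange dual of the problem of minimizing $f$ subject to $g_t\le0$, $t\in T$, comes from

$$\Psi(z,b):=\begin{cases}f(z)&\text{if }g_t(z)\le b_t\text{ for all }t\in T,\\+\infty&\text{otherwise,}\end{cases}\qquad b\in\mathbb R^T, \tag{6}$$

where $\mathbb R^T$ carries the product topology. Both functions belong to $\Gamma_1$.

**Proposition 6.1** *Let $k$ be a scheme for an admissible class $\Gamma$ on all spaces. Suppose that (SSD) implies (C2)$_k$ for all feasible functions of the form (5), or for all feasible functions of the form (6). Then $\Gamma$ is $\Gamma_1$, $\Gamma_2$ or $\Gamma_3$.*

**Proof.** By Theorem 5.1, it suffices to show that every regular $\Phi\in\Gamma_1(X\times\Theta)$ has the extension property in $\Gamma$. Take $Z:=X\times\Theta$ and $f:=\Phi$. In case (5), let $A:=X\times\{0\}$. In case (6), let $T:=\Theta^*$ and $g_t(x,u):=\langle u,t\rangle$. In both cases,

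$$\Psi((x,u),0)=F(x)+\delta_{\{0\}}(u).$$

An affine minorant of this function has the form $a(x)+\langle u,u_1^*\rangle$, with $a\le F$. Since $\Phi$ satisfies (SSD), there is $u_2^*$ such that $a(x)+\langle u,u_2^*\rangle\le\Phi(x,u)$ for all $(x,u)$. The given minorant then extends to an affine minorant of $\Psi$, namely

$$a(x+x')+\langle u,u_1^*\rangle+\langle u',u_2^*\rangle\quad\text{in case (5), where }z'=(x',u'),$$

$$a(x)+\langle u,u_1^*\rangle-b_{u_1^*-u_2^*}\quad\text{in case (6).}$$

So $\Psi$ is feasible and satisfies (SSD). By the hypothesis and Proposition 3.1, it has the extension property in $\Gamma$.

Let $h\in\Gamma(X)$ with $h\le F$, and let $G$ be an extension of $(x,u)\mapsto h(x)$ below $\Psi$. Define a continuous linear map $R$ by

$$R(x,u):=((x,0),(0,u))\ \text{ in case (5)},\qquad R(x,u):=\big((x,u),(\langle u,t\rangle)_{t\in T}\big)\ \text{ in case (6)}.$$

Then $\Psi\circ R=\Phi$ and $R(x,0)=((x,0),0)$. Hence $G\circ R\in\Gamma(X\times\Theta)$ is an extension of $h$ below $\Phi$. ■

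## References

[1] Artstein-Avidan, S., Milman, V. (2009) The concept of duality in convex analysis, and the characterization of the Legendre transform. Annals of Mathematics 169: 661-674.

[2] Boţ, R.I. (2010) Conjugate duality in convex optimization. Springer, Berlin.

[3] Bui, H.T., Burachik, R.S., Kruger, A.Y., Yost, D.T. (2022) Zero duality gap conditions via abstract convexity. Optimization 71: 811-847.

[4] Burachik, R.S., Jeyakumar, V., Wu, Z.-Y. (2006) Necessary and sufficient conditions for stable conjugate duality. Nonlinear Analysis 64: 1998-2006.

[5] Fajardo, M.D. (2015) Regularity conditions for strong duality in evenly convex optimization problems. An application to Fenchel duality. Journal of Convex Analysis 22 (3).

[6] Fajardo, M.D., Grad, S.-M., Vidal, J. (2019) New duality results for evenly convex optimization problems. arXiv:1904.10478.

[7] Fajardo, M.D., Vicente-Pérez, J., Rodríguez, M.M.L. (2012) Infimal convolution, c-subdifferentiability and Fenchel duality in evenly convex optimization. TOP 20: 375-396.

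[8] Fajardo, M.D., Vidal, J. (2016) Stable strong Fenchel and Lagrange duality for evenly convex optimization problems. Optimization 65: 1675-1691.

[9] Fajardo, M.D., Vidal-Núñez, J. (2025) On Fenchel c-conjugate dual problems for DC optimization: characterizing weak, strong and stable strong duality. arXiv:2501.08061.

[10] Fenchel, W. (1952) A remark on convex sets and polarity. Comm. Sém. Math. Univ. Lund, Tome Supplémentaire, 82-89.

[11] Holmes, R.B. (1975) Geometric functional analysis and its applications. Springer, New York.

[12] Jeyakumar, V., Rubinov, A.M., Wu, Z.-Y. (2007) Generalized Fenchel's conjugation formulas and duality for abstract convex functions. J. Optim. Theory Appl. 132: 441-458.

[13] Martínez-Legaz, J.E., Singer, I. (1988) The structure of hemispaces in $\mathbb R^n$. Linear Algebra and its Applications 110: 117-179.

[14] Martínez-Legaz, J.E., Vicente-Pérez, J. (2011) The e-support function of an e-convex set and conjugacy for e-convex functions. J. Math. Anal. Appl. 376: 602-612.

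[15] Moreau, J.J. (1970) Inf-convolution, sous-additivité, convexité des fonctions numériques. J. Math. Pures Appl. 49: 109-154.

[16] Rodríguez, M.M.L., Vicente-Pérez, J. (2011) On evenly convex functions. Journal of Convex Analysis 18: 721-736.

[17] Waggoner, B. (2021) Linear functions to the extended reals. arXiv:2102.09552.

[18] Zălinescu, C. (2002) Convex analysis in general vector spaces. World Scientific, New Jersey.
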